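\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\be}{\mathbf e}

\title{An Exact Uniqueness Criterion for Nonatomic\\ Congestion Games without a Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuum of heterogeneous players who choose among finitely many resources and pay an idiosyncratic cost plus an interaction cost. Dupont, Petit and S\'eguret proved that such a game has a pure equilibrium when ties are negligible, and that it is unique when each interaction cost is nondecreasing in finitely many aggregates of the users of the resource. We remove the no-tie hypothesis from the existence theorem, and we replace monotonicity by a condition that is necessary and sufficient for uniqueness to hold for all idiosyncratic costs without ties. For differentiable interactions, the condition is that an explicit kernel has nonnegative principal minors. In the original model it reduces to polynomial inequalities indexed by trees. When the interaction cost also depends on the player who pays it, the same condition characterizes generic uniqueness of the Nash equilibrium and uniqueness of the quantal response equilibrium at every noise level. We apply it to economies of scale and to electric vehicle charging.
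\end{abstract}

\section{Introduction}

\subsection{General introduction}

Since Schmeidler \cite{Sch}, existence of equilibria in nonatomic games has been known under mild hypotheses. Uniqueness is usually derived from some form of monotonicity. One may ask for a convex potential, as in the queueing model of \cite{CJP}, or more generally for the Lasry--Lions condition \cite{LL}. Milchtaich \cite{Mil} and Konishi \cite{Kon} let each player react in their own way to the mass of users of a resource. Bhattacharya and Makiranta \cite{BM} recently allowed spillovers between resources as well, under a condition called relative congestion dominance. In these last three works all players contribute equally to congestion.

Dupont, Petit and S\'eguret \cite{DPS} treat unequal contributions, for which there is in general no potential. Their main result \cite[Theorem 2.1]{DPS} has two parts. First, a pure Nash equilibrium exists, as does a stochastic equilibrium under Gumbel noise, if the idiosyncratic costs are continuous and without ties and the interaction is weakly continuous. Second, these equilibria are unique if the cost of each resource is a nondecreasing function of finitely many nonnegative aggregates of its own users.

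All these uniqueness conditions are only sufficient. In this paper we determine exactly which interactions give uniqueness whatever the idiosyncratic costs. The basic object is a \emph{move}, that is, a player together with an ordered pair of resources. The \emph{migration kernel} measures how much one move discourages another. We prove that uniqueness holds if and only if all its principal minors are nonnegative.

Principal minors are a classical tool for injectivity in finite dimension, through the work of Gale and Nikaid\^o \cite{GN}, Fiedler and Pt\'ak \cite{FP}, and Mor\'e and Rheinboldt \cite{MR}. They give an exact criterion for nonlinear circuit equations \cite{SW} and sufficient conditions for finite network games \cite{PO}. We borrow this idea and apply it on an infinite-dimensional cube of profiles joining two equilibria. There the finite-dimensional theorem fails without an integrability condition (Remark \ref{rem:volterra}), and our proof goes through Fredholm determinants.

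For existence, the no-tie hypothesis can be removed by classical purification \cite{DWW,Sch} when there are finitely many aggregates. For general interactions we splice best responses together. This device comes from fixed-point theory for decomposable sets, in particular from Cellina, Colombo and Fonda \cite{CCF} and Meneghel and Tourky \cite{MT}, and our existence theorem is close to their results. The main novelty of the paper is the uniqueness theory.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Existence with ties.} Pure equilibria exist for all measurable idiosyncratic costs, all noise laws and all norm-continuous separable interactions (Theorem \ref{thm:ex}).
\item \textbf{A necessary and sufficient condition for uniqueness.} It applies to a class of games containing that of \cite{DPS}, with infinite costs and spillovers (Theorem \ref{thm:sep}).
\item \textbf{Player-dependent interactions.} The condition remains exact when players differ both in the congestion they cause and in how they suffer from it (Theorem \ref{thm:gen}).
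\end{itemize}

\paragraph{Structure of the paper.} Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. Section \ref{sec:ex} works out the criterion in examples.

\subsection{The congestion game}

Players are distributed according to an absolutely continuous probability measure $\mu$ on $\R^d$ with compact support $X$. The setting of \cite{DPS} fits after normalizing the measure and passing to its support. The set of resources is $I=\{1,\dots,N\}$, with $N\ge2$. A \emph{profile} is a measurable map $a$ from $X$ to the simplex $\Delta(I)$, and $\cA$ is the set of profiles. A profile is \emph{pure} if it takes its values in the vertices $\be_1,\dots,\be_N$. We then view it as a map $p:X\to I$.

A player $x$ observes a shock $\varepsilon\in\R^N$, drawn from an arbitrary probability law $\nu$. Against the profile $a$, resource $i$ costs this player
\begin{equation}\label{eq:cost}
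C_i(\varepsilon,x,a)=c_i(x)+h_i(x,a)-\sigma\varepsilon_i ,
\end{equation}
where $c:X\to\R^N$ is measurable and $\sigma\ge0$. The interaction $h$ is \emph{separable} if it does not depend on $x$. The model of \cite{DPS} is the separable case in which $h_i$ depends only on $a_i$.

\subsection{Notions of equilibrium}

Let $\cF$ be the set of measurable maps $f:\R^N\times X\to\Delta(I)$. The profile of $f$ is $a^f(x)=\int f(\varepsilon,x)\,d\nu(\varepsilon)$. We call $f$ a \emph{best response} to $a$ if, for $\nu\otimes\mu$-a.e.\ $(\varepsilon,x)$, every $i$ with $f_i(\varepsilon,x)>0$ minimizes \eqref{eq:cost}.

\begin{definition}
A Stochastic Variational Nash Equilibrium (SVNE$_\sigma$) is an $f\in\cF$ that is a best response to $a^f$. It is \emph{pure} if it is vertex-valued, and \emph{strict} if the minimizer is a.e.\ unique. A Nash equilibrium (NE) is a profile $a$ such that $f(\varepsilon,x)=a(x)$ is an SVNE$_0$. A pure NE is called a PNE.
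\end{definition}

The SVNE was introduced in \cite{DPS}, and we use its pointwise form \cite[Proposition 3.3]{DPS}. Our notion of PNE agrees with theirs when ties are negligible.

We say that $c$ has \emph{no ties} if $\mu(c_i-c_j=\beta)=0$ for all $i\ne j$ and $\beta\in\R$. The data $(c,\sigma,\nu)$ are \emph{tie-free} if $c(x)-\sigma\varepsilon$ has the same property under $\nu\otimes\mu$. By Fubini's theorem, this holds if $c$ has no ties, and also if $\sigma>0$ and each $\varepsilon_i-\varepsilon_j$, $i\neq j$, has an atomless law. We call $\nu$ \emph{regular} if these differences have bounded densities. Independent Gumbel or Gaussian shocks are regular.

\subsection{Notations}

Maps that agree almost everywhere are identified. Unless stated otherwise, $\cA$ and $\cF$ carry the weak $L^2$ topology, for which they are compact and metrizable. We write $\|\cdot\|$ for supremum norms and $\|a-b\|_1=\sum_i\int|a_i-b_i|\,d\mu$. For a pure profile $p$, the function
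\[
d_p(a):=\int_X\bigl(1-a_{p(x)}(x)\bigr)\,d\mu(x)=\tfrac12\|a-p\|_1
\]
is affine and weakly continuous. The set of \emph{moves} is the compact space
\[
\Xi=\{(x,i,j)\in X\times I^2: i\ne j\}.
\]
The interaction cost saved by the move $\xi=(x,i,j)$ is $G(\xi,a)=h_i(x,a)-h_j(x,a)$.

\section{Standing assumptions and main results}\label{sec:main}

The uniqueness results use one of the following two assumptions.

\begin{assumption}[Separable interaction]\label{A1}
The map $h:\cA\to(\R\cup\{+\infty\})^N$ is continuous. For every $a$ we have $\min_ih_i(a)<\infty$, and $h_i(a)<\infty$ whenever $a_i=0$.
\end{assumption}

\begin{assumption}[Player-dependent interaction]\label{A2}
The map $a\mapsto h(\cdot,a)$ is continuous from $\cA$ to $C(X;\R^N)$.
\end{assumption}

Assumption \ref{A1} follows from \cite[Assumption 2.3]{DPS}. In both cases we let $\cD$ be the set of profiles at which all the $h_i$ are finite. It is open in $\cA$, and $h:\cD\to C(X;\R^N)$ is continuous. Every equilibrium profile lies in $\cD$: if $h_i(a)=+\infty$, then nobody chooses $i$, so $a_i=0$, which Assumption \ref{A1} excludes.

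\begin{definition}\label{def:pair}
Two distinct pure profiles $p,q\in\cD$ form a \emph{self-reinforcing pair} if there is $\delta>0$ such that, for a.e.\ $x$ with $p(x)\ne q(x)$, the move $\xi=(x,p(x),q(x))$ satisfies $G(\xi,q)\ge G(\xi,p)+\delta$.
\end{definition}

The next assumption is needed only for the differential form of the criterion.

\begin{assumption}[Differentiability]\label{A3}
There is a map $a\mapsto k(a;\cdot,\cdot)$, continuous from $(\cA,\|\cdot\|_1)$ to $C(X^2;\R^{N\times N})$, such that for all $a,b\in\cA$ and $x\in X$,
\[
h(x,b)-h(x,a)=\int_0^1\!\!\int_X k\bigl(a+t(b-a);x,y\bigr)\,(b-a)(y)\,d\mu(y)\,dt .
\]
\end{assumption}

The \emph{migration kernel} at $a$ is
\begin{equation}\label{eq:M}
M_a\bigl((x,i,j),(y,i',j')\bigr)=(k_{jj'}-k_{ji'}-k_{ij'}+k_{ii'})(a;x,y).
\end{equation}
A function $M\in C(\Xi^2)$ is a \emph{$P_0$-kernel} if $\det\bigl(M(\xi_l,\xi_{l'})\bigr)_{l,l'\le n}\ge0$ for all $n\ge1$ and all $\xi_1,\dots,\xi_n\in\Xi$. No symmetry is required.

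\begin{theorem}[Existence]\label{thm:ex}
Let $h:(\cA,\|\cdot\|_1)\to(\R\cup\{+\infty\})^N$ be continuous. For every measurable $c$ there is a PNE, and for every $\sigma\ge0$ and every $\nu$ there is a pure SVNE$_\sigma$.
\end{theorem}

\begin{theorem}[Uniqueness, separable case]\label{thm:sep}
Under Assumption \ref{A1}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is no self-reinforcing pair.
\item For every continuous $c$ with no ties, the PNE is unique.
\item For all tie-free data $(c,\sigma,\nu)$, the SVNE$_\sigma$ is unique.
\end{enumerate}
If $h$ is finite and satisfies Assumption \ref{A3}, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=4]
\item $M_a$ is a $P_0$-kernel for every $a\in\cA$.
\end{enumerate}
Suppose moreover that $h_i$ depends only on $a_i$, with derivative $w_i$, so that $k_{ij}(a;x,y)=\mathbf 1_{i=j}\,w_i(a;y)$. Then (iv) holds if and only if
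\begin{equation}\label{eq:tree}
\sum_{r\in V}\ \prod_{i\in V\setminus\{r\}}w_i\bigl(a;x_{e(i,r)}\bigr)\ \ge\ 0
\end{equation}
for every $a\in\cA$, every tree with vertex set $V\subset I$, and every assignment of a player $x_e\in X$ to each edge $e$. Here $e(i,r)$ is the first edge of the path from $i$ to $r$.
\end{theorem}

For two resources, \eqref{eq:tree} reads $w_1+w_2\ge0$. Monotonicity makes every factor in \eqref{eq:tree} nonnegative, whereas uniqueness constrains only the sum. The following special case already contains the uniqueness statement of \cite[Theorem 2.1]{DPS}.

\begin{corollary}\label{cor:mon}
Under Assumption \ref{A1}, suppose that $h_i(a)\le h_i(b)$ whenever $a_i\le b_i$. Then statements (i)--(iii) of Theorem \ref{thm:sep} hold.
\end{corollary}

\begin{theorem}[Uniqueness, player-dependent case]\label{thm:gen}
Under Assumption \ref{A2}, the following are equivalent.
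\begin{enumerate}[label=(\roman*)]
\item There is no self-reinforcing pair.
\item For every $c$ in a dense $G_\delta$ subset of $C(X;\R^N)$, there is exactly one NE, and it is pure.
\end{enumerate}
Under the additional Assumption \ref{A3}, they are also equivalent to each of:
\begin{enumerate}[label=(\roman*),start=3]
\item For every measurable $c$, every $\sigma>0$ and every regular $\nu$, there is exactly one SVNE$_\sigma$.
\item $M_a$ is a $P_0$-kernel for every $a\in\cA$.
\end{enumerate}
If (iv) holds and $k(a;x,y)$ does not depend on $y$, then for arbitrary data $(c,\sigma,\nu)$ a strict SVNE$_\sigma$ is the only SVNE$_\sigma$.
\end{theorem}

The last statement concerns costs that depend only on the masses $\int a_i\,d\mu$, which is the setting of \cite{BM}. When the criterion fails, multiplicity occurs on an open set of costs $c$ and survives every sufficiently small noise, including Gumbel noise (Proposition \ref{prop:mult}).

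\begin{remark}\label{rem:volterra}
Condition (iv) alone does not rule out two strict PNE for an exceptional $c$. Take $X=[0,1]$ with Lebesgue measure, $N=2$, $h_1=0$ and $h_2(x,a)=-\int_0^x(x-y)a_2(y)\,dy$. Every matrix $(M_a(\xi_l,\xi_{l'}))$ is strictly triangular once the players are sorted, so (iv) holds. For $c=(0,x^2/4)$, resource $2$ costs $x^2/4$ if nobody uses it and $-x^2/4$ if everybody does. Both profiles are strict PNE.
\end{remark}

\section{Mathematical analysis}\label{sec:proofs}

Section \ref{sub:ex} deals with existence. Section \ref{sub:mig} relates multiple equilibria to self-reinforcing pairs, and Section \ref{sub:minor} relates these pairs to principal minors. Section \ref{sub:uni} completes the proofs.

\subsection{Existence of equilibria}\label{sub:ex}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
We construct a PNE on an arbitrary atomless probability space $(Y,P)$. We assume only that $h$ is continuous on pure profiles for the complete metric $P(p\ne q)$. The theorem follows by taking first $(X,\mu)$, and then $(\R^N\times X,\nu\otimes\mu)$ with the cost $c(x)-\sigma\varepsilon$ and the interaction $f\mapsto h(a^f)$.

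\smallskip\noindent\textit{Step 1. A totally bounded set of profiles.}
Identify $Q=[-\infty,+\infty]^N$ with a cube through $\arctan$. For $T\in Q$, let $\beta_T(y)$ be the least index minimizing $c_i(y)+T_i$. For fixed $i,j$, the sets $\{c_i+T_i\le c_j+T_j\}$, $T\in Q$, form a chain under inclusion. A chain is totally bounded, since $P(A\triangle B)=|P(A)-P(B)|$ on it. These $N^2$ sets determine $\beta_T$ by a fixed Boolean formula, so $\{\beta_T:T\in Q\}$ is totally bounded.

As $P$ is atomless, there is a uniformly distributed $U:Y\to[0,1)$. Let $\mathcal K$ be the set of profiles obtained by cutting $[0,1)$ into at most $N+1$ intervals $J$ and using some $\beta_T$ on each $U^{-1}(J)$. Approximating the endpoints and the $\beta_T$ by finite nets shows that $\mathcal K$ is totally bounded.

\smallskip\noindent\textit{Step 2. Approximate equilibria.}
Triangulate $Q$ with mesh at most $1/n$. Let $v^1,\dots,v^L$ be the vertices and $\lambda_1(T),\dots,\lambda_L(T)$ the barycentric coordinates of $T$. These are continuous, and at most $N+1$ of them are nonzero. Set
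\[
p_n(T)(y)=\beta_{v^l}(y)\qquad\text{if}\quad \sum_{l'<l}\lambda_{l'}(T)\le U(y)<\sum_{l'\le l}\lambda_{l'}(T).
\]
The map $p_n:Q\to\mathcal K$ is continuous. Brouwer's theorem gives $T^n$ with $T^n=h(p_n(T^n))$.

\smallskip\noindent\textit{Step 3. Passing to the limit.}
Along a subsequence, $p_n(T^n)$ converges in the metric and almost everywhere to a pure profile $p$. Hence $T^n\to h(p)$. For a.e.\ $y$ and all large $n$, the index $p(y)$ minimizes $c_i(y)+v_i$ for some vertex $v$ within $1/n$ of $T^n$. These inequalities pass to the limit in $[-\infty,+\infty]$, so $p(y)$ minimizes $c_i(y)+h_i(p)$.
\end{proof}

We also need two standard facts about equilibria that may be mixed.

\begin{lemma}\label{lem:closed}
Let Assumption \ref{A1} or \ref{A2} hold, and fix $\nu$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $c^n\to c$ in measure, $\sigma_n\to\sigma$, and $f^n$ is an SVNE$_{\sigma_n}$ for $c^n$. Then every weak limit point of $(f^n)$ is an SVNE$_\sigma$ for $c$.
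\item Let $\cA'\subset\cA$ be nonempty, closed and convex. If every best response to an element of $\cA'$ has its profile in $\cA'$, then some SVNE$_\sigma$ has its profile in $\cA'$. In particular, an SVNE$_\sigma$ and an NE always exist.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_i=\arctan C_i-\min_j\arctan C_j\in[0,\pi]$. Then $g$ is a best response to $a$ if and only if $\sum_i\int g_iR_i\,d\nu\,d\mu=0$. If $c^n\to c$ in measure, $\sigma_n\to\sigma$ and $a^n\to a$ weakly, the corresponding $R_i$ converge in measure, hence in $L^2$. The integral is therefore jointly continuous in $(g,a,c,\sigma)$, which gives (a).

For (b), consider the best-response correspondence on the compact convex set $\{f:a^f\in\cA'\}$. It has nonempty convex values and a closed graph, so it has a fixed point by the Kakutani--Fan--Glicksberg theorem \cite{Gli}. Finally, the profile of an SVNE$_0$ is an NE.
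\end{proof}

\begin{remark}
Suppose the only NE is a pure profile $p$. By (a), the profiles $a^\sigma$ of any SVNE$_\sigma$ converge weakly to $p$ as $\sigma\to0$. Thus $\|a^\sigma-p\|_1=2d_p(a^\sigma)\to0$, for every noise law.
\end{remark}

\subsection{Migrations and multiple equilibria}\label{sub:mig}

Throughout this subsection, Assumption \ref{A1} or \ref{A2} holds. A \emph{migration} from $a\in\cD$ to $b\in\cD$ is a measurable map $\pi:X\to\Delta(I\times I)$ such that $\pi(x)$ has marginals $a(x)$ and $b(x)$. We attach to it a finite measure $m$ on $\Xi$ and a function $\gamma\in C(\Xi)$:
\[
m(dx,i,j)=\pi_{ij}(x)\,\mu(dx)\quad(i\neq j),\qquad \gamma=G(\cdot,b)-G(\cdot,a).
\]

We use the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. Let $J$ be finite, let $\pi:X\to\Delta(J)$ be measurable, and let $\varphi_1,\dots,\varphi_n\in L^1(\mu)$. Then there is a measurable $r:X\to J$ with $\int_{\{r=j\}}\varphi_l\,d\mu=\int\varphi_l\pi_j\,d\mu$ for all $j,l$. Apply this to the indicators of the sets $\{\pi_j=0\}$ together with the first $n$ terms of a dense sequence of $L^2(\mu)$. We obtain:
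\begin{equation}\label{eq:dww}
\pi\text{ is a weak limit of pure maps }r_n\text{ such that }\pi_{r_n(x)}(x)>0\text{ a.e.}
\end{equation}

\begin{lemma}\label{lem:pure}
If a migration satisfies $m\ne0$ and $\gamma\ge\delta$ $m$-a.e.\ for some $\delta>0$, then there is a self-reinforcing pair.
\end{lemma}

\begin{proof}
Apply \eqref{eq:dww} with $J=I\times I$ and write $r_n=(p_n,q_n)$. Then $p_n\to a$ and $q_n\to b$ weakly, and $\mu(p_n\ne q_n)\to m(\Xi)>0$. So $p_n,q_n$ are eventually distinct elements of $\cD$, and $G(\cdot,q_n)-G(\cdot,p_n)\to\gamma$ uniformly. Moreover $\gamma(x,p_n(x),q_n(x))\ge\delta$ a.e.\ on $\{p_n\ne q_n\}$. For large $n$, Definition \ref{def:pair} holds with $\delta/2$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $f\ne g$ be two SVNE$_\sigma$ for the same data, with $f$ strict. Then $\pi_{ij}=\int f_ig_j\,d\nu$ is a migration from $a^f$ to $a^g$ with $m\ne0$ and $\gamma>0$ $m$-a.e. If $\sigma>0$ and $\nu$ is regular, then every SVNE$_\sigma$ is strict, and $\int\gamma^{-1}dm<\infty$.
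\end{lemma}

\begin{proof}
If $m=0$, then $f_ig_j=0$ a.e.\ for all $i\ne j$, which forces $f=g$. Now let $i\neq j$ and $\xi=(x,i,j)$. Almost everywhere on $\{f_ig_j>0\}$, the two optimality conditions give
\begin{equation}\label{eq:sandwich}
G(\xi,a^f)<c_j(x)-c_i(x)+\sigma(\varepsilon_i-\varepsilon_j)\le G(\xi,a^g).
\end{equation}
Hence $\gamma>0$ $m$-a.e.

Suppose $\sigma>0$ and the differences $\varepsilon_i-\varepsilon_j$ have densities bounded by $L$. For each $x$, ties then have $\nu$-measure zero. Also, \eqref{eq:sandwich} confines $\varepsilon_i-\varepsilon_j$ to an interval of length $\gamma(\xi)/\sigma$. So $\pi_{ij}(x)\le L\gamma(\xi)/\sigma$ $m$-a.e., and $\int\gamma^{-1}dm\le N^2L/\sigma$.
\end{proof}

\begin{proposition}[Robust multiplicity]\label{prop:mult}
Suppose there is a self-reinforcing pair. Then there is a nonempty open set $\mathcal O\subset C(X;\R^N)$ with the following property. For every $\nu$ there is $\sigma_0>0$ such that, for all $c\in\mathcal O$ and $\sigma\in[0,\sigma_0]$, there are two SVNE$_\sigma$ with different profiles.
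\end{proposition}

\begin{proof}
Let $p,q,\delta$ be as in Definition \ref{def:pair}. Define a bounded measurable cost $c^0$ as follows. Put $c^0_{p(x)}(x)=0$. If $q(x)\ne p(x)$, put
\[
c^0_{q(x)}(x)=\tfrac12\bigl(G(\xi,p)+G(\xi,q)\bigr),\qquad \xi=(x,p(x),q(x)).
\]
Set all other coordinates equal to a large constant. For this cost, without noise and for a.e.\ $x$, resource $p(x)$ beats every other resource by at least $\delta/2$ against $p$. The same holds for $q(x)$ against $q$.

Choose $0<\eta<\mu(p\ne q)/2$ so small that $\|h(\cdot,a)-h(\cdot,p)\|\le\delta/16$ on $\cA_p=\{d_p\le\eta\}$, and likewise for $q$. The sets $\cA_p$ and $\cA_q$ are closed and convex. They are disjoint because $d_p+d_q\ge\mu(p\neq q)$.

By Lusin's theorem, some continuous $\bar c$ equals $c^0$ outside a set of measure at most $\eta/2$. Let $\mathcal O$ be the open ball of radius $\delta/16$ around $\bar c$. Choose $\sigma_0$ with $\nu(\sigma_0\|\varepsilon\|>\delta/16)\le\eta/2$.

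Let $c\in\mathcal O$, $\sigma\le\sigma_0$ and $a\in\cA_p$. Outside a set of $\nu\otimes\mu$-measure at most $\eta$, each $C_i(\varepsilon,x,a)$ is within $3\delta/16<\delta/4$ of $c_i^0(x)+h_i(x,p)$. There, $p(x)$ is the only optimal resource. So every best response to $a$ has its profile in $\cA_p$. Lemma \ref{lem:closed}(b) gives an equilibrium with profile in $\cA_p$, and the same argument gives one with profile in $\cA_q$.
\end{proof}

\subsection{The principal minor test}\label{sub:minor}

\begin{lemma}\label{lem:fred}
Let $M$ be a $P_0$-kernel and $\tau$ a finite nonnegative Borel measure on $\Xi$. Then the operator $v\mapsto v+\int M(\cdot,\zeta)v(\zeta)\,d\tau(\zeta)$ is invertible on $C(\Xi)$.
\end{lemma}

\begin{proof}
Its Fredholm determinant is at least $1$. The details are in Appendix \ref{app}.
\end{proof}

The next result replaces the Gale--Nikaid\^o theorem.

\begin{proposition}\label{prop:GN}
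Let $m\ne0$ be a finite nonnegative Borel measure on $\Xi$, and let $\mathcal Q=\{\theta\in L^1(m):0\le\theta\le1\}$, with the $L^1$ norm. Let $\Phi:\mathcal Q\to C(\Xi)$ have relatively compact range, with $\Phi(0)=0$. Suppose that
\begin{equation}\label{eq:Phi}
\Phi(\theta')-\Phi(\theta)=-\int_0^1\!\!\int_\Xi M^{\theta+t(\theta'-\theta)}(\cdot,\zeta)\,(\theta'-\theta)(\zeta)\,dm(\zeta)\,dt,
\end{equation}
where $\theta\mapsto M^\theta\in C(\Xi^2)$ is continuous and each $M^\theta$ is a $P_0$-kernel. Then $\gamma=\Phi(1)$ cannot satisfy both $\gamma>0$ $m$-a.e.\ and $\int\gamma^{-1}dm<\infty$.
\end{proposition}

\begin{proof}
Suppose it does. Fix a nondecreasing $\chi\in C^1(\R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $u\in C(\Xi)$ set
\[
\Theta(u)=\chi(u/\gamma)\in\mathcal Q,\qquad \Gamma(u)=\Phi(\Theta(u))\in C(\Xi).
\]
Then $0$ and $\gamma$ are distinct fixed points of $\Gamma$. We show that $\Gamma$ has only one.

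\smallskip\noindent\textit{Step 1. $\Gamma$ is of class $C^1$.}
Let $\omega_u=\chi'(u/\gamma)/\gamma\ge0$. By the mean value theorem,
\[
\|\Theta(u+v)-\Theta(u)-\omega_uv\|_{L^1(m)}\le\|v\|\int_\Xi\sup_{|t|\le\|v\|}|\omega_{u+t}-\omega_u|\,dm .
\]
The integrand is at most $2\|\chi'\|/\gamma\in L^1(m)$, and it tends to zero a.e.\ as $\|v\|\to0$. So the integral tends to zero. It also bounds $\|\omega_{u+v}-\omega_u\|_{L^1(m)}$. Hence $\Theta:C(\Xi)\to L^1(m)$ is $C^1$. By \eqref{eq:Phi} and the continuity of $\theta\mapsto M^\theta$, so is $\Gamma$, with
\[
D\Gamma(u)v=-\int_\Xi M^{\Theta(u)}(\cdot,\zeta)\,v(\zeta)\,\omega_u(\zeta)\,dm(\zeta).
\]
Lemma \ref{lem:fred}, applied with $\tau=\lambda\omega_um$, shows that $\mathrm{Id}-\lambda D\Gamma(u)$ is invertible for every $\lambda\ge0$.

\smallskip\noindent\textit{Step 2. Continuation.}
The set $Z=\{(\lambda,u)\in[0,1]\times C(\Xi):u=\lambda\Gamma(u)\}$ is compact, because $\Gamma$ is continuous with relatively compact range. By the implicit function theorem, near each of its points $Z$ is the graph of a continuous function of $\lambda$. Together with compactness, this shows that the number of solutions $u$ is finite and locally constant in $\lambda$. It equals one at $\lambda=0$, hence also at $\lambda=1$.
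\end{proof}

From now on in this subsection, Assumptions \ref{A2} and \ref{A3} hold. Given a migration from $a$ to $b$ and $\theta\in\mathcal Q$, we carry out the fraction $\theta(\xi)$ of each move $\xi$:
\begin{equation}\label{eq:cube}
a^\theta(x)=a(x)+\sum_{i\ne j}\theta(x,i,j)\,\pi_{ij}(x)\,(\be_j-\be_i),\qquad \Phi(\theta)=G(\cdot,a^\theta)-G(\cdot,a).
\end{equation}
The mass leaving $i$ is at most $a_i(x)$, so $a^\theta\in\cA$. The map $\theta\mapsto a^\theta$ is affine and $L^1$-continuous, with $a^0=a$ and $a^1=b$. In particular $\Phi(0)=0$ and $\Phi(1)=\gamma$. Assumption \ref{A3} and \eqref{eq:M} give \eqref{eq:Phi} with $M^\theta=M_{a^\theta}$. The range of $\Phi$ is relatively compact by Assumption \ref{A2} and the compactness of $\cA$.

\begin{proposition}[Sufficiency]\label{prop:suff}
If every $M_a$ is a $P_0$-kernel, then no migration satisfies $m\ne0$, $\gamma>0$ $m$-a.e.\ and $\int\gamma^{-1}dm<\infty$. If $k(a;x,y)$ does not depend on $y$, the integrability condition can be dropped.
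\end{proposition}

\begin{proof}
The first statement is Proposition \ref{prop:GN} applied to \eqref{eq:cube}.

For the second, let $m_{ij}=\int\pi_{ij}\,d\mu$ for $i\ne j$. Whenever $m_{ij}>0$, pick a move $\xi_{ij}=(x_{ij},i,j)$ with $\gamma(\xi_{ij})>0$. Let $m'$ be the measure with mass $m_{ij}$ at each $\xi_{ij}$. Restrict $\Phi$ to those $\theta$ that depend only on $(i,j)$, and identify them with the $[0,1]$-valued elements of $L^1(m')$. Since $M_a(\cdot,(y,i,j))$ does not depend on $y$, formula \eqref{eq:Phi} holds with $m'$ in place of $m$. But $\int\gamma^{-1}dm'$ is a finite sum, which contradicts Proposition \ref{prop:GN}.
\end{proof}

\begin{proposition}[Necessity]\label{prop:nec}
If some $M_a$ is not a $P_0$-kernel, there is a self-reinforcing pair.
\end{proposition}

\begin{proof}
Take moves $\xi_l=(x_l,i_l,j_l)$ whose matrix $\mathbf M=(M_a(\xi_l,\xi_{l'}))$ has negative determinant. Since $\det(\mathbf M+t\,\mathrm{Id})>0$ for large $t$, there are $t_0>0$ and a real vector $v\ne0$ with $\mathbf Mv=-t_0v$. Reversing a move changes the sign of its row and of its column. Reverse the moves with $v_l<0$ and delete those with $v_l=0$. We may then assume that all $v_l>0$.

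Let $\eta>0$. As $\mu$ is atomless with support $X$, there are $\kappa\in(0,\eta)$ and disjoint sets $E_l$, contained in the balls of radius $\eta$ around the $x_l$, with $\mu(E_l)=\kappa v_l$. On $E_l$, let $\pi(x)$ be the point mass at $(i_l,j_l)$. Elsewhere, let $\pi_{ij}(x)=\mathbf 1_{i=j}a_i(x)$.

All the profiles \eqref{eq:cube} of this migration lie within $O(\eta)$ of $a$ in $L^1$. Their kernels therefore tend uniformly to $M_a$ as $\eta\to0$. By \eqref{eq:Phi} and the uniform continuity of $M_a$, we have, uniformly in $x\in E_l$,
\[
\gamma(x,i_l,j_l)=-\kappa\bigl((\mathbf Mv)_l+o(1)\bigr)=\kappa\bigl(t_0v_l+o(1)\bigr).
\]
For small $\eta$, Lemma \ref{lem:pure} applies.
\end{proof}

\begin{remark}[Potential games]
Every migration satisfies
\[
\int\gamma\,dm=-\langle h(\cdot,b)-h(\cdot,a),b-a\rangle_{L^2}.
\]
The Lasry--Lions condition says that this inner product is nonnegative, so it excludes self-reinforcing pairs. Conversely, a symmetric $P_0$-kernel is positive semidefinite, and then \eqref{eq:Phi} gives $\int\gamma\,dm\le0$. Any two profiles are joined by the migration $\pi_{ij}=a_ib_j$. So for symmetric kernels our criterion is exactly the Lasry--Lions condition, and it goes beyond that condition only in the absence of symmetry.
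\end{remark}

\subsection{Uniqueness}\label{sub:uni}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Equilibria exist by Lemma \ref{lem:closed}(b). By Proposition \ref{prop:mult}, each of (ii) and (iii) implies (i). Under Assumption \ref{A3}, (i) implies (iv) by Proposition \ref{prop:nec}. Lemma \ref{lem:two} and Proposition \ref{prop:suff} show that (iv) implies (iii), and they also give the last statement of the theorem.

It remains to prove that (i) implies (ii). For $\eta>0$, let $\mathcal O_\eta$ be the set of $c\in C(X;\R^N)$ for which there is a pure $p$ with $d_p(b)<\eta$ for every NE $b$. This set is open, by Lemma \ref{lem:closed}(a), the compactness of $\cA$ and the weak continuity of $d_p$.

We show that it is dense. Fix a continuous $c$, a number $\delta>0$, and an NE $a$ for $c$. By \eqref{eq:dww}, there is a pure $p$ with $a_{p(x)}(x)>0$ a.e.\ and $\|h(\cdot,p)-h(\cdot,a)\|\le\delta/4$. Put $c'(x)=c(x)-\delta\be_{p(x)}$. For the cost $c'$ and against $p$, resource $p(x)$ beats all others by at least $\delta/2$.

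Let $b$ be any NE for $c'$, and consider the migration $\pi_{ij}=\mathbf 1_{p=i}\,b_j$ from $p$ to $b$. For $m$-a.e.\ $\xi=(x,i,j)$,
\[
G(\xi,p)+\delta/2\le c'_j(x)-c'_i(x)\le G(\xi,b).
\]
By (i) and Lemma \ref{lem:pure}, $m=0$, that is, $b=p$. Now take continuous maps $g^n:X\to[0,1]^N$ converging in measure to $\be_{p(\cdot)}$. By Lemma \ref{lem:closed}(a), any sequence of NE for the costs $c-\delta g^n$ converges weakly to $p$. Hence $c-\delta g^n\in\mathcal O_\eta$ for large $n$, and this cost is within $\delta$ of $c$.

By Baire's theorem, $\bigcap_n\mathcal O_{1/n}$ is a dense $G_\delta$. For $c$ in this set there are pure profiles $p_n$ with $\|b-p_n\|_1<2/n$ for every NE $b$. Every NE is thus the $L^1$ limit of $(p_n)$, so it is unique and pure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
\textit{Step 1. The equivalences.}
Existence follows from Theorem \ref{thm:ex}. Assume (i) and take tie-free data. At any SVNE$_\sigma$ the interaction costs are finite constants, so the equilibrium is strict. If there were two, Lemma \ref{lem:two} would give a migration with $m\ne0$ and $\gamma>0$ $m$-a.e. By separability, $\gamma$ takes finitely many values, so Lemma \ref{lem:pure} would contradict (i). This proves (iii), and (iii) with $\sigma=0$ gives (ii).

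If (i) fails, the open set of Proposition \ref{prop:mult} contains a polynomial map $c$ whose differences $c_i-c_j$, $i\neq j$, are nonconstant. Their level sets are Lebesgue-null, so $c$ has no ties. The two SVNE$_0$ are then strict, so they are pure and independent of $\varepsilon$. Thus there are two PNE, and (ii) fails.

If $h$ is finite, Assumption \ref{A2} holds, and Theorem \ref{thm:gen} gives the equivalence with (iv).

\smallskip\noindent\textit{Step 2. The tree formula.}
We follow the usual proof of the matrix-tree theorem. Fix $a$ and $n$ moves, and view each move $(x,i,j)$ as an edge $\{i,j\}$ carrying the player $x$. By \eqref{eq:M}, the matrix of $M_a$ on these moves is $B^\top W$. Here the columns of $B$ and $W$ indexed by $(x,i,j)$ are
\[
\be_j-\be_i\qquad\text{and}\qquad w_j(a;x)\be_j-w_i(a;x)\be_i .
\]
If the edges contain a cycle, possibly of length two, the columns of $B$ are dependent and the minor vanishes. If they form a forest, $B^\top W$ is block diagonal with one block for each tree. So it is enough to compute the minor of a tree.

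Let $V$ be its vertex set. The Cauchy--Binet formula gives $\sum_{r\in V}\det B_r\det W_r$, where the subscript $r$ means that we keep the rows in $V\setminus\{r\}$. Fix $r$. Reversing a move does not change $\det B_r\det W_r$, so we may direct all edges towards $r$. Match row $i$ with column $e(i,r)$, and order the rows by their distance to $r$. Both matrices become triangular, with diagonal entries $-1$ and $-w_i(a;x_{e(i,r)})$ respectively. The minor is therefore the left-hand side of \eqref{eq:tree}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mon}]
The argument is a variant of the one in \cite[Section 3.4]{DPS}. Let $(p,q)$ be self-reinforcing and put $t_i=h_i(q)-h_i(p)$. For $i\ne j$, draw an arrow $i\to j$ if $\mu(p=i,\,q=j)>0$. There is at least one arrow, and $t_i>t_j$ along each, so the graph is acyclic. A maximal path leads from a resource $i$ that gains no user to a resource $j$ that loses none, and $t_i>t_j$. Monotonicity gives $t_i\le0\le t_j$, a contradiction.
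\end{proof}

\section{Illustrative use cases}\label{sec:ex}

\subsection{A resource with economies of scale}

Let $\rho>1$ and $\alpha\ge0$. Let $\mu$ be uniform on $X=[1,\rho]^{N-1}$, with coordinate functions $\psi_2,\dots,\psi_N$. Set
\[
h_1(a)=\alpha\Bigl(1-\int a_1\,d\mu\Bigr),\qquad h_i(a)=\int\psi_ia_i\,d\mu\quad(i\ge2).
\]
This game belongs to the model of \cite{DPS}, but it violates their monotonicity assumption for every $\alpha>0$.

\begin{proposition}
The PNE is unique for every continuous $c$ with no ties if and only if
\[
\alpha\,(1+\rho+\dots+\rho^{N-2})\le1 .
\]
\end{proposition}

\begin{proof}
We have $w_1=-\alpha$ and $w_i=\psi_i$ for $i\geq2$. Trees that avoid resource $1$ satisfy \eqref{eq:tree}. For the other trees, divide \eqref{eq:tree} by the term $r=1$, which is positive.

Let $r$ be at distance $n\ge1$ from $1$. Its term differs from the term of $1$ only along the path joining them. The quotient is $-\alpha$, times $n-1$ ratios of numbers in $[1,\rho]$, divided by a value of $\psi_r$. It is therefore at least $-\alpha\rho^{n-1}$. Among the vertices other than $1$, the $l$-th closest to $1$ is at distance at most $l$. So the normalized sum is at least $1-\alpha(1+\rho+\dots+\rho^{N-2})$.

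Equality holds for the path $1,2,\dots,N$, when the player on the edge $\{i,i+1\}$ has $\psi_{i+1}=1$ and, if $i\ge2$, $\psi_i=\rho$.
\end{proof}

\subsection{Heterogeneous impacts and heterogeneous sensitivities}

Suppose Assumptions \ref{A2} and \ref{A3} hold with $k_{ij}(a;x,y)=\mathbf 1_{i=j}\,s_i(x)w_i(y)$, where $s_i,w_i\ge0$ may depend on $a$. Here $w_i(y)$ is the impact of player $y$ on the congestion of resource $i$, and $s_i(x)$ is the sensitivity of player $x$ to it. A \emph{cycle} consists of $n\ge2$ distinct resources $i_1,\dots,i_n$ and of players $x_1,\dots,x_n$. With $i_{n+1}=i_1$, put
\[
\Lambda(s)=\prod_{l=1}^ns_{i_{l+1}}(x_l)-\prod_{l=1}^ns_{i_l}(x_l),
\]
and define $\Lambda(w)$ in the same way.

\begin{proposition}\label{prop:cyc}
The equivalent statements of Theorem \ref{thm:gen} hold if and only if $\Lambda(s)\Lambda(w)\ge0$ for every profile and every cycle.
\end{proposition}

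\begin{proof}
On $n$ moves, the matrix of $M_a$ is $S^\top W$, where $W$ is as in the proof of Theorem \ref{thm:sep} and $S$ is built from $s$ in the same way. Its determinant is $\sum_{|V|=n}\det S_V\det W_V$, where we keep the rows in $V$. For the moves $(x_l,i_l,i_{l+1})$ of a cycle, only $V=\{i_1,\dots,i_n\}$ contributes, and it gives $\Lambda(s)\Lambda(w)$. This proves necessity.

For sufficiency, we show that every term $\det S_V\det W_V$ is nonnegative. Mark the position $(i,\xi)$ if $i$ is an endpoint of the move $\xi$. Unmarked entries vanish in both matrices. If a row or column has no mark, the term is zero. If it has exactly one, expanding both determinants along it extracts a factor $s_i(x)w_i(x)\ge0$. Repeat this as long as possible.

Every remaining row and column then has at least two marks. Columns have at most two and the matrices are square, so all have exactly two. The remaining moves thus form disjoint cycles, each of which contributes a factor $\Lambda(s)\Lambda(w)\ge0$.
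\end{proof}

In the monotone model of \cite{DPS}, $s$ does not depend on the player, so $\Lambda(s)=0$. In the crowding games of \cite{Mil}, $w$ does not, so $\Lambda(w)=0$. The kernels of these two classes are transposes of one another.

\subsection{Electric vehicle charging}

In the application of \cite[Section 4]{DPS}, a driver is described by a location and an energy demand $z$, uniformly distributed on $X=[0,10]\times[0,50]$. With the baseline parameters used there, the waiting time at each of the two stations is
\[
g(u_i,v_i)=\frac{u_iv_i}{300\,(900-u_i^2)},\qquad u_i=\int z\,a_i\,d\mu\le25,\quad v_i=\int z^2a_i\,d\mu .
\]
Time has a single monetary value in \cite{DPS}. We let this value depend on the driver and on the station, so that $h_i(x,a)=s_i(x)\,g(u_i,v_i)$ with $s_1,s_2$ continuous and positive.

\begin{corollary}
The equivalent statements of Theorem \ref{thm:gen} hold for this game if and only if $s_2/s_1$ is constant.
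\end{corollary}

\begin{proof}
Proposition \ref{prop:cyc} applies with $w_i=z\,\partial_ug(u_i,v_i)+z^2\partial_vg(u_i,v_i)\ge0$. If $s_2/s_1$ is constant, then $\Lambda(s)=0$.

Otherwise, by continuity, there are two drivers with distinct positive demands and different values of $s_2/s_1$. They define a cycle with $\Lambda(s)\ne0$. If $a_i\equiv t\in(0,1)$, then $w_i$ is a positive multiple of $z(z+\varrho(t))$, where
\[
\varrho(t)=\frac{\partial_ug}{\partial_vg}=\frac{100}{3}\cdot\frac{900+625t^2}{900-625t^2}
\]
is strictly increasing. So on $z>0$ the ratio $w_2/w_1$ is strictly increasing at the profile $(2/3,1/3)$ and strictly decreasing at $(1/3,2/3)$. At one of these two profiles, $\Lambda(s)\Lambda(w)<0$.
\end{proof}

Thus, however slightly $s_2/s_1$ varies, there are multiple equilibria for some open set of idiosyncratic costs.

\section{Conclusion}

With separable interactions, pure equilibria exist without any condition on ties or on the noise. Uniqueness is equivalent to the absence of self-reinforcing pairs and, for finite differentiable interactions, to the nonnegativity of the principal minors of the migration kernel. The criterion concerns all idiosyncratic costs at once: when it fails, a particular cost may still have a unique equilibrium. A natural next question is how much noise is then needed to restore uniqueness for all costs.

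\appendix
\section{Proof of Lemma \ref{lem:fred}}\label{app}

We recall Fredholm's construction \cite{Fre}. Write $M[\xi_1,\dots,\xi_n;\zeta_1,\dots,\zeta_n]=\det(M(\xi_l,\zeta_{l'}))$, and set
\begin{align*}
D&=1+\sum_{n\ge1}\frac1{n!}\int M[\xi_1,\dots,\xi_n;\xi_1,\dots,\xi_n]\,d\tau^{\otimes n},\\
F(\xi,\zeta)&=M(\xi,\zeta)+\sum_{n\ge1}\frac1{n!}\int M[\xi,\xi_1,\dots,\xi_n;\zeta,\xi_1,\dots,\xi_n]\,d\tau^{\otimes n}.
\end{align*}
By Hadamard's inequality, a determinant of order $n$ is at most $n^{n/2}\|M\|^n$ in absolute value. Both series therefore converge uniformly, and $F$ is continuous. Since $M$ is a $P_0$-kernel and $\tau\ge0$, we have $D\ge1$.

Let $K$ and $K'$ be the integral operators with kernels $M$ and $F$ with respect to $\tau$. Expand the determinant of order $n+1$ in $F$ along its first row. The first entry contributes $M(\xi,\zeta)$ times a principal minor. After relabelling the variables, each of the other $n$ entries contributes the integral of
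\[
-M(\xi,\xi_1)\,M[\xi_1,\xi_2,\dots,\xi_n;\zeta,\xi_2,\dots,\xi_n].
\]
Summing over $n$ gives $K'=DK-KK'$. Expanding along the first column gives $K'=DK-K'K$. Hence $\mathrm{Id}-K'/D$ is the inverse of $\mathrm{Id}+K$. \qed

\end{document}
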